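\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\W{\mathcal{W}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A sharp smoothed rank bound for doubly nonnegative relaxations of binary quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank solvers for doubly nonnegative (DNN) relaxations rely on the existence of a low-rank optimal solution, but the Barvinok--Pataki bound is vacuous in the presence of $\Omega(n^2)$ nonnegativity constraints. We prove an a priori rank bound for these relaxations and show that it is sharp. Let the cost matrix of a binary quadratic program in $n$ variables be an arbitrary matrix plus Gaussian noise of relative spectral norm about $1/\kappa$. With probability $1-e^{-\Omega(n)}$, every optimal solution of the DNN relaxation has rank $O(n^{4/7}\kappa^{6/7}\log^{3/7}n)$. The same bound holds simultaneously for all augmented Lagrangian subproblems. It extends to relaxations with linear equality constraints, at a polynomial cost in their distance to infeasibility. For $\kappa\le n^{1/2-\epsilon}$ we give instances that attain the bound up to a constant factor. We also show that, for a Gaussian matrix, the solution of the semidefinite relaxation of nonnegative principal component analysis has rank $\Theta(n^{4/7}\log^{3/7}n)$. The proof bounds the multiplicity of the smallest eigenvalue of a random matrix plus an adversarially chosen Z-matrix.
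\end{abstract}

\bigskip
\noindent{\bf keywords:} semidefinite programming, doubly nonnegative programming, rank bound, smoothed analysis, random matrices
\\[5pt]
{\bf Mathematics subject classification: 90C22, 90C20, 60B20}

\section{Introduction}

\subsection{Mixed-binary quadratic programs and their DNN relaxation}

We study the mixed-binary quadratic program
\begin{equation}\label{MBQP}
\min\left\{x^\top Qx+2c^\top x:\ Ax=b,\ x\in\R^n_+,\ x_i\in\{0,1\}\ \ \forall i\in B\right\},\tag{MBQP}
\end{equation}
with $Q\in\S^n$, $c\in\R^n$, $A\in\R^{m\times n}$, $b\in\R^m$ and $B\subseteq[n]$. The case $m=0$, $B=[n]$ is the binary integer quadratic (BIQ) problem. The doubly nonnegative relaxation of \eqref{MBQP} \cite{Burer,Bomze} is
\begin{equation}\label{DNN}
\min\left\{\<C,Y\>:\ Y\in\F\cap\S^{n+1}_+\cap\N^{n+1}\right\},\tag{DNN}
\end{equation}
where $C=[0,c^\top;c,Q]$, $\N^{n+1}$ is the cone of entrywise nonnegative symmetric matrices, and
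\[
\F:=\left\{\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\in\S^{n+1}:\ Ax=b,\ AX=bx^\top,\ X_{ii}=x_i\ \ \forall i\in B\right\}.
\]

Hou, Tang and Toh \cite{HTT} solve instances of \eqref{DNN} with $n$ up to $10^4$ by a low-rank augmented Lagrangian method (ALM). For a multiplier $W$ and a penalty parameter $\gamma>0$, its subproblem is
\begin{equation}\label{ALM}
\min\left\{\<C,Y\>+\frac\gamma2\|(\gamma^{-1}W-Y)_+\|_F^2:\ Y\in\F\cap\S^{n+1}_+\right\}.\tag{ALM-sub}
\end{equation}
They apply a Burer--Monteiro factorization \cite{BM} with $r$ columns to \eqref{ALM}. This is exact only when the subproblem has a solution of rank at most $r$, and it is most useful when $r\ll n$.

\subsection{The rank of optimal solutions}

For a semidefinite program (SDP) with $p$ linear constraints, the theorem of Barvinok and Pataki \cite{Barvinok,Pataki} provides a solution of rank at most $\sqrt{2p}$. Problem \eqref{DNN} has about $n^2/2$ inequalities, so the theorem gives nothing. In fact the DNN cone has extreme rays of rank $n-3$ or more \cite{HJL}. Even so, the ranks observed in \cite{HTT} are small for most problem classes, quadratic assignment being the main exception. In their follow-up work \cite{HTT2}, the same authors name the lack of an a priori rank bound as one of the two main difficulties of DNN problems.

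Existing results on random costs do not fill this gap. Smoothed analyses of the Burer--Monteiro method, such as \cite{BBJN}, need a rank of at least the square root of the number of constraints. For the Max-Cut SDP, which has no inequalities, Esfandiari and Hajiaghayi \cite{EH} recently proved that the rank has order $n^{2/5}$ for Gaussian costs, as predicted in \cite{Hastings,AM}. Bhardwaj and Narayanan \cite{BN} proved a polynomial lower bound for random graphs. Among DNN problems, Chen \cite{Chen} showed that the relaxation of a random standard quadratic program has a rank-one solution, by exploiting the sparsity of the minimizers in that model. Bandeira, Kunisky and Wein \cite{BKW} studied the relaxation of nonnegative principal component analysis (PCA) proposed in \cite{MR},
\begin{equation}\label{NPCA}
\min\left\{\<Q,X\>:\ \Tr X=1,\ X\in\S^n_+\cap\N^n\right\}.\tag{NPCA}
\end{equation}
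They found its limiting value for Gaussian $Q$ and deduced that it is not tight. We know of no sublinear rank bound for this problem or for the DNN relaxation of BIQ, even when the cost is pure noise.

\subsection{A smoothed rank bound}

We use the smoothed model of Spielman and Teng \cite{ST}. Throughout the paper,
\begin{equation}\label{model}
Q=Q_0+\sigma G,\qquad \kappa:=1+\|Q_0\|/\sigma,
\end{equation}
where $Q_0\in\S^n$ is arbitrary, $\sigma>0$, and $\|\cdot\|$ is the spectral norm. The matrix $G$ is drawn from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-n\|G\|_F^2/4)$, so that $\|G\|\approx2$. We show that the role of the Barvinok--Pataki bound is played by
\begin{equation}\label{rate}
\rho(\kappa):=n^{4/7}\kappa^{6/7}(\log n)^{3/7}.
\end{equation}
It is $o(n)$ whenever $\kappa=o(\sqrt{n/\log n})$.

The formula has a heuristic explanation in the style of \cite{AM}. Take $\sigma=1$. Spreading a unit trace over the $r$ lowest eigenvectors of $G$ costs about $(r/n)^{2/3}$. The off-diagonal entries of the resulting matrix are as large as $\sqrt{\log n/r}$ times the diagonal ones, and making them nonnegative can cost $\kappa\sqrt{\log n/r}$. The two costs are equal at $r=\rho(\kappa)$. This reasoning concerns only approximate solutions of special instances. A bound on exact solutions for every $Q_0$ needs a different argument.

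\subsection{Z-matrices and the spectral edge}

The multipliers of the nonnegativity constraints all have the same sign. Hence the main block of the dual slack matrix is $Q+M$, where $M$ is a \emph{Z-matrix}, that is, a symmetric matrix with nonpositive off-diagonal entries. We prove that no Z-matrix, even one chosen after seeing $G$, gives the smallest eigenvalue of $Q+M$ a multiplicity larger than $O(\rho(\kappa))$. Z-matrices form a full-dimensional cone, so this cannot follow from counting parameters. The proof has two ingredients.

The first is an overcrowding estimate. For any fixed $M$, the $j$ lowest eigenvalues of $Q+M$ are spread over a distance of order at least $\sigma(j/n)^{2/3}$, except with probability $e^{-\Omega(j^2)}$. The estimates for deformed ensembles in \cite{APSSS,Nguyen} concern windows on the smaller scale $j/n$. We use a change of variables along a vector field, as in the derivation of loop equations \cite{Johansson}, and choose the field so that the deformation contributes with a favorable sign.

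The second ingredient replaces $M$ by a sparse matrix while keeping a cluster of low eigenvalues, which makes a union bound possible. It deletes or reweights one rank-one term at a time so that the inverse is unchanged on average. Steps of this kind were used for graph Laplacians by Li and Schild \cite{LS} and by Bravo-Hermsdorff and Gunderson \cite{BG}.

\subsection{Summary of our contributions}

\begin{enumerate}
\item When $m=0$, every optimal solution of \eqref{DNN} has rank $O(\rho(\kappa))$ with probability $1-e^{-\Omega(n)}$. The bound holds simultaneously for all subproblems \eqref{ALM}, and it comes with an error bound for inexact solutions (Theorem \ref{thm-rank}).
\item We extend the bound for \eqref{DNN} to constraints $Ax=b$. The price is a polynomial factor in their distance to infeasibility, and no dual attainment is needed (Theorem \ref{thm-eq}).
\item The order of $\rho(\kappa)$, including the logarithm, is optimal for $\kappa\le n^{1/2-\epsilon}$. For $Q=G$, the solutions of \eqref{NPCA} have rank $\Theta(n^{4/7}\log^{3/7}n)$. A cardinality constraint $\sum_ix_i=k$ forces rank $\Omega((n/k)^2\log n)$, which is nearly linear as $k$ approaches $\sqrt n$ (Theorem \ref{thm-lower}).
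\end{enumerate}
The absolute constants in our upper bounds are large, and we have not tried to optimize them.

\subsection{Organization}

Section \ref{sec-pre} fixes notation and lists the known results that we use. Section \ref{sec-edge} proves the eigenvalue estimate, and Section \ref{sec-rank} derives the rank bounds from it. Section \ref{sec-sharp} contains the lower bounds. Section \ref{sec-conc} concludes.

\section{Notations and preliminaries}\label{sec-pre}

\subsection{Notations}

We assume $n\ge2$. The vector of all ones is $e$, the standard unit vectors are $e_i$, and $J:=ee^\top$. The entrywise positive part is $(\cdot)_+$. For $Y\in\S^{n+1}$, the letter $X$ denotes its lower right $n\times n$ block. Eigenvalues are listed in increasing order, $\lambda_1\le\lambda_2\le\cdots$. For $Y\succeq0$, $\tau_j(Y)$ is the sum of all but the $j$ largest eigenvalues of $Y$, so $\tau_j(Y)=0$ exactly when $\rank Y\le j$. We write
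\[
\delta_j:=(j/n)^{2/3}.
\]
For a subspace $L\subseteq\R^n$ with a fixed orthonormal basis $U$, let $M_L:=U^\top MU$. The density of $G_L$ is proportional to $\exp(-n\|G_L\|_F^2/4)$. The letters $K,K_0,K_1,\dots$ denote positive absolute constants, which may differ between statements. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\subsection{Preliminaries on Z-matrices and random matrices}

Let $\W_N$ be the set of sums $\sum_{l=1}^Nv_lv_l^\top$ in which each $v_l\in\R^n$ has at most two nonzero entries, and let $\W:=\bigcup_N\W_N$. The following lemma is well known; see \cite{BCPT}.

\begin{lemma}\label{lem-Z}
If $M\in\S^n$ is a Z-matrix, then $\lambda_1(M)$ has a nonnegative eigenvector and $M-\lambda_1(M)I\in\W$.
\end{lemma}
\begin{proof}
Nonnegative diagonal matrices lie in $\W$, so we may assume that $M$ is irreducible. The Perron--Frobenius theorem gives $p>0$ with $Mp=\lambda_1(M)p$. Comparing entries shows that
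\[
M-\lambda_1(M)I=\sum_{i<l}|M_{il}|\,p_ip_l\Big(\frac{e_i}{p_i}-\frac{e_l}{p_l}\Big)\Big(\frac{e_i}{p_i}-\frac{e_l}{p_l}\Big)^\top.\qedhere
\]
\end{proof}

We use the following published results. The upper bounds need only the first two.
\begin{itemize}
\item[(P1)] \emph{Concentration} \cite{DS}. If $\phi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\P(\phi(G)>\E\phi(G)+t)\le\exp(-nt^2/4)$. Also $\P(\|G\|>2+t)\le2\exp(-nt^2/4)$.
\item[(P2)] \emph{Warren's bound} \cite{Alon}. A family of $p$ real polynomials of degree at most $D$ in $k\le p$ variables has at most $(22Dp/k)^k$ sign patterns in $\{-,0,+\}^p$.
\item[(P3)] \emph{Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT}. If two bounded Gaussian processes have the same mean function and $\E(g_s-g_t)^2\le\E(h_s-h_t)^2$ for all $s,t$, then $\E\sup g\le\E\sup h$.
\item[(P4)] \emph{Araki--Yamagami inequality} \cite{AY}. $\|(ZZ^\top)^{1/2}-(Z'Z'^\top)^{1/2}\|_F\le\sqrt2\,\|Z-Z'\|_F$.
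\item[(P5)] \emph{Rudelson's inequality} \cite[Theorem 5.48]{Vershynin}. If $\Phi$ has at most $n$ rows $\phi_i$, which are independent with common second moment matrix $\Sigma$, then $\E\|\Phi\|^2\le2n\|\Sigma\|+K\log n\cdot\E\max_i\|\phi_i\|^2$.
\item[(P6)] \emph{Hypercontractivity} \cite[Chapter 5]{Janson}. If a polynomial $f$ in standard Gaussian variables has Hermite components $f_k$ of degree $k$, then $(\E f^{2p})^{1/p}\le\sum_k(2p-1)^k\E f_k^2$ for every integer $p\ge1$.
\item[(P7)] Let $\sqrt n\le q\le n/2$, and let $P$ be the orthogonal projector onto the $q$ lowest eigenvectors of $G$. Then w.h.p.
\[
\lambda_q(G)\le-2+K_0\delta_q,\qquad \max_{i,l}\Big|P_{il}-\frac qnI_{il}\Big|\le\frac{K_0\sqrt{q\log n}}n,\qquad e^\top Pe\le2q.
\]
The first bound follows from eigenvalue rigidity \cite{EYY}. The range of $P$ is uniformly distributed, so the other two follow from the concentration of $\|Pv\|^2$ \cite{DG} for $v=e,\ e_i,\ e_i\pm e_l$.
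\end{itemize}

\section{The spectral edge under adversarial deformations}\label{sec-edge}

In this section, we show that adding a matrix from $\W$ to $Q$ cannot create a large cluster at the bottom of the spectrum unless it raises the smallest eigenvalue by a large amount. We treat first a fixed deformation, then all sparse deformations, and finally all of $\W$. A deterministic subspace $L\subseteq\R^n$ of dimension $d$ is fixed throughout.

\subsection{A fixed deformation}

\begin{lemma}\label{lem-fixed}
Let $D\in\S^d$ be deterministic and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $D+G_L$. For every $q\ge200$,
\[
\P\big(\lambda_j-\lambda_1\le\delta_j/30\ \text{ for some } q\le j\le d\big)\le2\exp(-q^2/400).
\]
\end{lemma}
\begin{proof}
By the Weyl integration formula, the density of $\lambda$ on $\Omega:=\{\lambda_1<\dots<\lambda_d\}$ is
\[
f(\lambda)={\rm const}\cdot\prod_{i<l}(\lambda_l-\lambda_i)\exp\Big(-\frac n4\|\lambda\|^2\Big)h(\lambda),\qquad
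h(\lambda):=\int\exp\Big(\frac n2\<O\Diag(\lambda)O^\top,D\>\Big)dO,
\]
where $dO$ is the Haar measure on the orthogonal group. The function $h$ is smooth, convex and invariant under permutations. Hence
\begin{equation}\label{schur}
\partial_1h\le\partial_2h\le\dots\le\partial_dh\quad\text{on }\Omega.
\end{equation}
Fix $j\ge200$. Let $\Omega_j\subseteq\Omega$ be the set where $j$ is the largest index with $\lambda_j-\lambda_1\le\delta_j/30$. It suffices to show that $\P(\Omega_j)\le\exp(-j^2/400)$ and to sum over $j\ge q$.

Put $\eta:=\delta_j/30$. Define a smooth vector field $\zeta$ on $\Omega$ by
\[
x_i:=\eta+\lambda_i-\lambda_1,\quad u_i:=\frac\eta{x_i},\quad p_k:=\sum_iu_i^k,\quad\mu:=\frac{p_3}{p_2},\quad\zeta_i:=\eta u_i^2(\mu-u_i).
\]
Here $1=u_1>\dots>u_d>0$ and $0<\mu\le1$. The choice of $\mu$ gives $\sum_i\zeta_i=0$. Let $g_i:=u_i^2(3u_i^2-2\mu u_i)$, so that $-u_i^2/3\le g_i\le3u_i^2$. We bound the four terms of $\operatorname{div}\zeta+\<\zeta,\nabla\log f\>$ from below.

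(a) As $i$ increases, $\zeta_i$ changes sign once, from negative to positive. Together with $\sum_i\zeta_i=0$ and \eqref{schur}, this gives $\<\zeta,\nabla\log h\>\ge0$.

(b) Since $\lambda_l-\lambda_i=\eta(u_i-u_l)/(u_iu_l)$, we have
\begin{equation}\label{ratio}
\frac{\zeta_l-\zeta_i}{\lambda_l-\lambda_i}=u_iu_l\big(u_i^2+u_iu_l+u_l^2-\mu(u_i+u_l)\big).
\end{equation}
The sum over $i<l$ equals $\frac12(2p_1p_3+p_2^2-2\mu p_1p_2)-\frac12\sum_ig_i$. As $\mu p_2=p_3$, it is at least $\frac12p_2^2-\frac32p_2$.

(c) The Gaussian factor contributes $-\frac n2\<\lambda,\zeta\>=-\frac n2\<x,\zeta\>=-\frac n2\eta^2(\mu p_1-p_2)\ge-\frac n2\eta^2p_1$.

(d) For $i\ge2$ we have $\partial u_i/\partial\lambda_1=-\partial u_i/\partial\lambda_i=u_i^2/\eta$ and $\partial\mu/\partial u_i=(3u_i^2-2\mu u_i)/p_2$. Hence $\partial_i\zeta_i=g_i(1-u_i^2/p_2)$ for $i\ge2$, and $\partial_1\zeta_1=\sum_{i\ge2}g_i/p_2$. Since $p_2\ge1$,
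\[
\operatorname{div}\zeta=\sum_{i\ge2}g_i\Big(1+\frac{1-u_i^2}{p_2}\Big)\ge-\frac23p_2.
\]
Adding the four bounds, we obtain
\begin{equation}\label{gain}
\operatorname{div}\zeta+\<\zeta,\nabla\log f\>\ge\tfrac12p_2^2-3p_2-\tfrac12n\eta^2p_1\quad\text{on }\Omega.
\end{equation}

Both $\zeta$ and the ratios \eqref{ratio} are bounded. So the flow $\Phi_t$ of $\zeta$ exists for all $t$ and consists of diffeomorphisms of $\Omega$. Along the flow,
\[
\dot x_i=\zeta_i-\zeta_1=\eta\big(1-\mu+u_i^2(\mu-u_i)\big)\in[0,\eta].
\]
Consider a trajectory that starts in $\Omega_j$, at a time $t\in[0,1]$. For $i\le j$ we have $x_i\le3\eta$, so $p_2\ge j/9$. The maximality of $j$ gives $u_i\le(j/i)^{2/3}$ for all $i$ at time $0$, and $u_i$ does not increase. So $p_1\le3j^{2/3}n^{1/3}$. The right side of \eqref{gain} is therefore at least
\[
\frac{j^2}{162}-\frac j3-\frac{j^2}{600}\ge\frac{j^2}{400}.
\]
By Liouville's formula, the left side of \eqref{gain} is the time derivative of $\log(f(\Phi_t)\det{\rm D}\Phi_t)$. Thus
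\[
1\ge\P(\Phi_1(\Omega_j))=\int_{\Omega_j}f(\Phi_1(\lambda))\det{\rm D}\Phi_1(\lambda)\,d\lambda\ge\exp(j^2/400)\,\P(\Omega_j).\qedhere
\]
\end{proof}

\subsection{Sparse deformations}

The set $\W_N$ is unbounded, so we discretize resolvents instead of the matrices themselves.

\begin{lemma}\label{lem-net}
Suppose that $\sigma=1$, $(Q_0)_L\succeq0$, and $n$ exceeds an absolute constant. With probability at least $1-3\exp(-n/4)$, we have $\|G\|\le3$ and the following holds. If $N\ge n$, $M\in\W_N$ and $\lambda_1((Q+M)_L)\le n/2$, then
\[
\lambda_j((Q+M)_L)-\lambda_1((Q+M)_L)\ge\delta_j/60\qquad\text{for all }\ q_N:=100\sqrt{N\log n}\le j\le d.
\]
\end{lemma}
\begin{proof}
Only $N\le n^2$ matters. Let $T_M:=((Q_0+M)_L+6I)^{-1}$, so that $\|T_M\|\le1/6$. There are at most $n^{2N}$ ways to assign a pair of coordinates to each of the $N$ vectors that define $M$. Fix one. The entries of $T_M$ are then ratios of polynomials of degree at most $2n$ in $2N$ variables, with a positive common denominator. Compare each entry with each multiple of $n^{-5}$ in $[-1/3,1/3]$. These are at most $n^7$ polynomial sign conditions, and by (P2) they have at most $n^{16N}$ joint outcomes. Choose one matrix for each outcome. This gives a deterministic set $\W_N'\subseteq\W_N$ of size at most $n^{18N}$ such that every $M\in\W_N$ has some $M'\in\W_N'$ with $\|T_M-T_{M'}\|\le n^{-4}$.

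Apply Lemma \ref{lem-fixed} with $q=q_N$ and $D=(Q_0+M')_L$, for all $M'\in\W_N'$ and $N\ge n$. The total failure probability is at most $\sum_{N\ge n}2n^{18N-25N}\le\exp(-n/4)$. By (P1), $\|G\|\le3$ outside a further event of probability at most $2\exp(-n/4)$.

Now let $\mu_i$ and $\mu_i'$ be the eigenvalues of $T_M^{-1}+G_L$ and $T_{M'}^{-1}+G_L$. They are all at least $3$. The identity
\[
(T_M^{-1}+G_L)^{-1}-(T_{M'}^{-1}+G_L)^{-1}=(I+T_MG_L)^{-1}(T_M-T_{M'})(I+G_LT_{M'})^{-1}
\]
and Weyl's inequality give $|1/\mu_i-1/\mu_i'|\le4n^{-4}$. Suppose that $\mu_j-\mu_1<\delta_j/60$ for some $j\ge q_N$. Then $\mu_j\le n$, so $|\mu_i-\mu_i'|\le8n^{-2}$ for $i\le j$. It follows that $\mu_j'-\mu_1'\le\delta_j/60+16n^{-2}\le\delta_j/30$, which we have excluded.
\end{proof}

\subsection{Sparsification}

The next lemma is deterministic.

\begin{lemma}\label{lem-sparse}
Let $\Lambda\ge0$, let $H_0\in\S^d$ satisfy $H_0\succeq-\Lambda I$, and let $H=H_0+\sum_lv_lv_l^\top\succ0$, where the sum is finite. Put $F:=\|H^{-1}\|_F$ and $\Gamma:=\sqrt n+2\Lambda F$. There are weights $w_l\ge0$, at most $\lceil360\Gamma^2\rceil$ of them nonzero, such that $\widehat H:=H_0+\sum_lw_lv_lv_l^\top$ satisfies
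\[
\widehat H\succ0,\qquad\|\widehat H^{-1}-H^{-1}\|_F\le F/2.
\]
\end{lemma}
\begin{proof}
Start with all $w_l=1$. Let $N$ be the current number of nonzero weights and let $T:=\widehat H^{-1}$. We change one weight at a time and maintain
\begin{equation}\label{invariant}
\widehat H\succ0,\qquad\mathcal E(T):=\|T-H^{-1}\|_F^2\le90F^2\Gamma^2/N.
\end{equation}
If initially $N\le\lceil360\Gamma^2\rceil$, there is nothing to do. Otherwise we stop at $N=\lceil360\Gamma^2\rceil$, where \eqref{invariant} gives the claim.

Before that point $\|T\|_F\le2F$, and so $\Tr T\le2F\sqrt n$. Put $\ell_l:=w_lv_l^\top Tv_l$ and $s_l:=w_l\|Tv_l\|^2$. We have $\sum_lw_lv_lv_l^\top\preceq T^{-1}+\Lambda I$. Taking inner products with $T$ and $T^2$ yields
\[
\sum_l\ell_l\le n+\Lambda\Tr T\le\Gamma^2,\qquad\sum_ls_l\le\Tr T+\Lambda\|T\|_F^2\le2F\Gamma.
\]
By averaging, some $l$ with $w_l>0$ has $\ell_l/\Gamma^2+s_l/(2F\Gamma)\le2/N$. In particular $\ell_l\le1/4$ and $s_l\le4F\Gamma/N$. Define
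\[
\Delta:=\frac{w_l}{1-\ell_l}Tv_lv_l^\top T,\qquad\text{so that}\qquad\|\Delta\|_F^2=\frac{s_l^2}{(1-\ell_l)^2}\le\varepsilon_N:=\frac{30F^2\Gamma^2}{N^2}.
\]
By the Sherman--Morrison formula, setting $w_l$ to zero changes $T$ to $T+\Delta$, and increasing $w_l$ by $w_l/(1-2\ell_l)$ changes $T$ to $T-\Delta$. Both moves keep $\widehat H\succ0$. Moreover,
\[
\mathcal E(T+\Delta)+\mathcal E(T-\Delta)=2\mathcal E(T)+2\|\Delta\|_F^2\le2\mathcal E(T)+2\varepsilon_N.
\]
If $\mathcal E(T+\Delta)\le\mathcal E(T)+3\varepsilon_N$, we make the first move. It reduces $N$ by one and preserves \eqref{invariant}, because $1/N+1/N^2\le1/(N-1)$. Otherwise we make the second move, which keeps $N$ and reduces $\mathcal E$ by at least $\varepsilon_N$. Since $\mathcal E\ge0$, the second move occurs only finitely often for each $N$. Hence the process terminates.
\end{proof}

\subsection{General deformations}

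\begin{theorem}\label{thm-gap}
With probability at least $1-3\exp(-n/4)$, we have $\|G\|\le3$ and the following holds. For every $\Lambda\ge1$ and every $M\in\W$ with $\lambda_1((Q+M)_L)\le\lambda_1(Q_L)+\sigma\Lambda$,
\[
\lambda_j((Q+M)_L)-\lambda_1((Q+M)_L)\ge\frac{\sigma\delta_j}{2000}\qquad\text{for all }\ K\rho(\Lambda)\le j\le d.
\]
\end{theorem}
\begin{proof}
After scaling and adding a multiple of $I$ to $Q_0$, we may assume $\sigma=1$ and $\lambda_1((Q_0)_L)=0$. For large $K$, the range of $j$ is empty unless $n$ is large and $\Lambda\le\sqrt n$. We work on the event of Lemma \ref{lem-net}.

Suppose that the inequality fails for some $\Lambda$, $M$ and $j\ge\rho(\Lambda)$. Put
\[
\lambda:=\lambda_1((Q+M)_L),\qquad\eta:=\delta_j/2000,\qquad H_0:=Q_L-(\lambda-\eta)I,\qquad H:=H_0+M_L.
\]
Then $H_0\succeq-\Lambda I$ and $H\succeq\eta I$, and $H$ has at least $j$ eigenvalues in $[\eta,2\eta]$. With $F:=\|H^{-1}\|_F$, this implies
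\[
s:=\eta^2F^2\ge j/4.
\]
Lemma \ref{lem-sparse} gives $\widehat M\in\W_N$, with $N=\lceil360(\sqrt n+2\Lambda F)^2\rceil$, such that $\widehat H=H_0+\widehat M_L\succ0$ and $\|\widehat H^{-1}-H^{-1}\|_F\le F/2$. Let $h_i$ and $\hat h_i$ be the eigenvalues of $H$ and $\widehat H$.

Since $\|\widehat H^{-1}\|_F\ge F/2\ge1/(2\eta)$, we have $\hat h_1\le2\eta\sqrt n$. Also $\lambda\le3+\sqrt n$. So $\lambda_1((Q+\widehat M)_L)\le n/2$, and Lemma \ref{lem-net} applies to $\widehat M$. It gives
\begin{equation}\label{hat-gap}
\hat h_i\ge\hat h_i-\hat h_1\ge\delta_i/60\qquad\text{for }i\ge q_N.
\end{equation}
By the Hoffman--Wielandt inequality, $\sum_i(\eta/h_i-\eta/\hat h_i)^2\le s/4$. Because $\eta/h_i\le1$, this remains true when $\eta/\hat h_i$ is replaced by $\min\{1,\eta/\hat h_i\}$. The triangle inequality and \eqref{hat-gap} now yield
\[
\frac s4\le\sum_i\min\Big\{1,\frac\eta{\hat h_i}\Big\}^2\le q_N+\int_0^\infty\min\big\{1,60\eta(n/t)^{2/3}\big\}^2dt=q_N+4n(60\eta)^{3/2}.
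\]
The last term is at most $j/32\le s/8$. Hence $s\le8q_N\le K_1\sqrt{\log n}\,(\sqrt n+\Lambda\sqrt s/\eta)$. Solving for $s$ and using $j\le4s$, we get
\[
j\le K_2\big(\sqrt{n\log n}+\Lambda^2(n/j)^{4/3}\log n\big)\le K_2\big(\rho(\Lambda)+\rho(\Lambda)^{7/3}j^{-4/3}\big)\le2K_2\,\rho(\Lambda).
\]
So the theorem holds once $K>\max\{1,2K_2\}$ is large enough.
\end{proof}

\section{Rank bounds}\label{sec-rank}

In this section, we apply Theorem \ref{thm-gap} to dual slack matrices. We use the following consequence of Cauchy interlacing and Ky Fan's principle. If $S,Y\succeq0$ and $S'$ is the compression of $S$ to a subspace of codimension one, then
\begin{equation}\label{tail}
\<S,Y\>\ge\lambda_{j+1}(S)\,\tau_j(Y)\ge\lambda_j(S')\,\tau_j(Y).
\end{equation}

\subsection{Problems without linear constraints}

Call a convex function $\psi:\S^{n+1}\to(-\infty,+\infty]$ \emph{admissible} if it is finite at some positive definite matrix and is nonincreasing in each off-diagonal entry $X_{il}=X_{li}$ of the block $X$. Consider
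\begin{equation}\label{general}
\min\left\{f_\psi(Y):=\<Q,X\>+\psi(Y):\ Y\in\S^{n+1}_+\right\}.
\end{equation}

\begin{example}
Let $m=0$, with any $B$ and $c$. The matrix with $x=e/2$ and $X=(I+J)/4$ is positive definite and feasible for \eqref{DNN}. So \eqref{DNN} and every subproblem \eqref{ALM} have the form \eqref{general} with admissible $\psi$. The same is true of \eqref{NPCA}, after bordering $X$ with an unconstrained row and column.
\end{example}

\begin{theorem}\label{thm-rank}
Let $\bar r:=\lceil K\rho(\kappa)\rceil$. With probability at least $1-3\exp(-n/4)$, the following holds simultaneously for all admissible $\psi$. Every minimizer $Y^*$ of \eqref{general} satisfies
\[
\rank Y^*\le\bar r=O\big(n^{4/7}\kappa^{6/7}\log^{3/7}n\big).
\]
Moreover, for all $Y\succeq0$ and $\bar r\le j\le n$,
\begin{equation}\label{growth}
f_\psi(Y)-f_\psi(Y^*)\ge\frac{\sigma\delta_j}{2000}\,\tau_j(Y).
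\end{equation}
\end{theorem}
\begin{proof}
We work on the event of Theorem \ref{thm-gap} with $L=\R^n$. The domain of $\psi$ meets the interior of $\S^{n+1}_+$. By the subdifferential sum rule, there is $S\in\partial f_\psi(Y^*)$ with $S\succeq0$ and $\<S,Y^*\>=0$. The monotonicity of $\psi$ implies that the lower right block of $S$ is $Q+M$ for a Z-matrix $M$.

By Lemma \ref{lem-Z}, $M':=M-\lambda_1(M)I\in\W$. Since $M'$ is singular,
\[
\lambda_1(Q+M')\le\|Q\|\le\lambda_1(Q)+2\|Q\|\le\lambda_1(Q)+6\sigma\kappa.
\]
Apply Theorem \ref{thm-gap} to $M'$ with $\Lambda=6\kappa$. The matrices $Q+M$ and $Q+M'$ have the same eigenvalue gaps, and $Q+M\succeq0$. So $\lambda_j(Q+M)\ge\sigma\delta_j/2000$ for $\bar r\le j\le n$, with a suitable $K$. Now $f_\psi(Y)-f_\psi(Y^*)\ge\<S,Y\>$, and \eqref{tail} gives \eqref{growth}. Taking $Y=Y^*$ gives the rank bound, which is trivial if $\bar r>n$.
\end{proof}

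\begin{remark}
The function $\psi$ may depend on $G$. This matters because the multipliers and penalty parameters of the ALM do. For $m=0$, a factorization with $\bar r$ columns is therefore exact at every outer iteration, however the earlier subproblems were solved. The bound does not depend on $c$. One may also replace $Q_0$ in \eqref{model} by $Q_0-M_0$ for any Z-matrix $M_0$, by moving $\<M_0,X\>$ into $\psi$.
\end{remark}

\subsection{Linear equality constraints}

When $m\ge1$, the matrix $Q+M$ is positive semidefinite only on $\ker A$, and $\lambda_1(M)$ must be bounded separately. We do this in terms of a distance to infeasibility.

\begin{assumption}\label{ass}
The feasible set of \eqref{DNN} is nonempty and bounded. There is $\theta\in(0,1]$ with $\max\{m,4\}\le\theta^2n$ such that, for every $v\in\R^n$ with $\|v\|\le\theta\sqrt n$, the system $A(v+s)=b$ has a solution $s\in[0,1]^n$.
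\end{assumption}

\begin{example}
For a knapsack constraint $a^\top x=b$ with $a\ge0$, one can take $\theta=\min\{b,e^\top a-b\}/(\sqrt n\|a\|)$, provided $\theta^2n\ge4$. For $e^\top x=k$ with $2\sqrt n\le k\le n/2$, this is $\theta=k/n$.
\end{example}

Let $L:=\ker A$ and $\widehat L:=\{[t;u]:Au=tb\}$. A positive semidefinite $Y$ with top left entry $1$ satisfies $Ax=b$ and $AX=bx^\top$ exactly when its range lies in $\widehat L$. We call $(\alpha,y,W)$ \emph{dual feasible} if $y\in\R^n$ is supported on $B$, $W\in\N^{n+1}$, and
\begin{equation}\label{dual}
u^\top Qu+2tc^\top u-\alpha t^2+\sum_iy_iu_i(u_i-t)-[t;u]^\top W[t;u]\ge0\qquad\forall\,[t;u]\in\widehat L.
\end{equation}
Write $W_{22}$ for the lower right block of $W$. Then $M:=\Diag(y)-W_{22}$ is a Z-matrix.

\begin{lemma}\label{lem-mult}
Suppose that Assumption \ref{ass} holds and $(\alpha,y,W)$ is dual feasible. If $\Lambda_0>0$ satisfies $\Lambda_0\ge\max\{\|Q\|,\|c\|/\sqrt n,-\alpha/n\}$, then $\lambda_1(M)\ge-648\Lambda_0/\theta^3$.
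\end{lemma}
\begin{proof}
Put $\omega:=\theta\sqrt n\ge2$. Let $\mathcal I\subseteq[n]$, $\beta\in\{0,1/2\}$ and $v\in\R^n$ satisfy $\|v\|+\sqrt{|\mathcal I|}\le\omega$. We claim that there is $s\in[0,1]^n$ with $A(v+s)=b$ that equals $\beta$ on $\mathcal I$ and has at most $m$ fractional coordinates outside $\mathcal I$.

To see this, let $\mathcal B:=\{s\in[0,1]^n:s_i=\beta\ \forall i\in\mathcal I\}$. For any $w\in\R^m$ and $z:=A^\top w$, Assumption \ref{ass} gives
\[
w^\top b+\omega\|z\|\le\max_{s\in[0,1]^n}z^\top s\le\max_{s\in\mathcal B}z^\top s+\sqrt{|\mathcal I|}\,\|z\|.
\]
Hence $w^\top(b-Av)\le\max_{s\in\mathcal B}w^\top As$ for all $w$, so $b-Av\in A\mathcal B$. Any vertex of $\{s\in\mathcal B:As=b-Av\}$ proves the claim.

For such $s$ and $v\ge0$, use \eqref{dual} with $t=1$ and $u=v+s$. Since $u\ge v\ge0$ and $\|u\|\le2\sqrt n$,
\begin{equation}\label{test}
v^\top W_{22}v+\sum_iy_iu_i(1-u_i)\le9\Lambda_0n.
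\end{equation}
We apply \eqref{test} three times.

(1) Let $\mu:=\max\{0,-\min_iy_i\}$. If $\mu=-y_i>0$, take $v=\omega e_i$ and $\mathcal I=\emptyset$. Coordinate $i$ contributes at least $\mu\omega^2/2$ to the sum in \eqref{test}. The others contribute at least $-\mu m/4\ge-\mu\omega^2/4$. Thus, in all cases,
\[
\mu\le36\Lambda_0/\theta^2,\qquad\mu m/4\le9\Lambda_0n.
\]

(2) Let $\mathcal I^*:=\{i:y_i>288\Lambda_0/\theta^2\}$. Suppose that $|\mathcal I^*|\ge\omega^2/4$. Take $v=0$, $\beta=1/2$ and $\mathcal I\subseteq\mathcal I^*$ of size $\lceil\omega^2/4\rceil$. Then \eqref{test} and part (1) give $\frac14\sum_{i\in\mathcal I}y_i\le18\Lambda_0n$, which contradicts the definition of $\mathcal I^*$. So $|\mathcal I^*|<\omega^2/4$.

(3) Let $v\ge0$ be an eigenvector for $\lambda_1(M)$ with $\|v\|=\omega/2$. Take $\mathcal I=\mathcal I^*$ and $\beta=0$. Expanding $u_i(1-u_i)$ in \eqref{test} gives
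\[
-v^\top Mv\le9\Lambda_0n-\sum_iy_iv_i(1-2s_i)-\sum_iy_is_i(1-s_i).
\]
On $\mathcal I^*$ we have $y_iv_i(1-2s_i)\ge0$. Elsewhere $|y_i|\le288\Lambda_0/\theta^2$. Also $\|v\|_1\le\theta n/2$. So the right side is at most $18\Lambda_0n+144\Lambda_0n/\theta\le162\Lambda_0n/\theta$. Dividing by $\|v\|^2=\theta^2n/4$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm-eq}
Suppose that Assumption \ref{ass} holds. Let $\nu$ be the optimal value of \eqref{DNN}, and put
\[
\bar\kappa:=1+\sigma^{-1}\max\big\{\|Q_0\|,\ \|c\|/\sqrt n,\ -\nu/n\big\},\qquad\bar r:=\lceil K\rho(\bar\kappa/\theta^3)\rceil.
\]
With probability at least $1-3\exp(-n/4)$, every feasible $Y$ satisfies $\<C,Y\>-\nu\ge\sigma\delta_j\tau_j(Y)/2000$ for all $\bar r\le j\le n$. In particular, every optimal solution has rank at most $\bar r$. If $B=[n]$, then on the same event
\[
\bar\kappa\le4+\sigma^{-1}\big(\|Q_0\|+2\|c\|/\sqrt n\big).
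\]
\end{theorem}
\begin{proof}
We work on the event of Theorem \ref{thm-gap} for $L=\ker A$. We may assume $j\le\dim L$, since $\rank Y\le\dim L+1$. The primal feasible set is nonempty and compact, so there is no duality gap. That is, for every $\alpha<\nu$ there is a dual feasible $(\alpha,y,W)$. For $\alpha$ close to $\nu$, Lemma \ref{lem-mult} applies with $\Lambda_0=3\sigma\bar\kappa$.

Setting $t=0$ in \eqref{dual} shows that $(Q+M)_L\succeq0$. We claim that $\lambda_j((Q+M)_L)\ge\sigma\delta_j/2000$. This is clear if $\lambda_1((Q+M)_L)\ge\sigma$. Otherwise $M':=M-\lambda_1(M)I\in\W$ satisfies
\[
\lambda_1((Q+M')_L)-\lambda_1(Q_L)\le\sigma+648\Lambda_0/\theta^3+\Lambda_0\le2000\,\sigma\bar\kappa/\theta^3,
\]
and the claim follows from Theorem \ref{thm-gap}.

Let $S$ be the matrix of the quadratic form \eqref{dual}. For feasible $Y$, we have $\<S,Y\>=\<C,Y\>-\alpha-\<W,Y\>\le\<C,Y\>-\alpha$. Apply \eqref{tail} in the space $\widehat L$, where $\{0\}\times L$ has codimension one, and let $\alpha\uparrow\nu$. This proves the inequality. Finally, if $B=[n]$, then $0\le x\le e$ and $\Tr X\le n$ on the feasible set. So $-\nu\le n\|Q\|+2\sqrt n\|c\|$, which gives the last assertion.
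\end{proof}

\section{Sharpness}\label{sec-sharp}

In this section, we show that $\rho(\kappa)$ cannot be improved and that some dependence on $\theta$ is necessary. We take $\sigma=1$.

\subsection{DNN matrices of low rank}

A DNN matrix of low rank whose entries have a small sum cannot correlate well with $G$. The proof starts with a Gaussian comparison, as does the argument for correlation matrices in \cite{BN}. It then uses nonnegativity through an explicit test matrix.

\begin{lemma}\label{lem-low}
For every $\epsilon\in(0,1/2)$ there is $a_\epsilon>0$ with the following property. If $n^\epsilon\le r\le n^{1-\epsilon}$, then w.h.p. $\<G,X\>\ge-1$ for every $X$ in
\[
\K_r:=\big\{X\in\S^n_+\cap\N^n:\ \Tr X=1,\ \rank X\le r,\ e^\top Xe\le a_\epsilon n\sqrt{\log n/r}\big\}.
\]
\end{lemma}
\begin{proof}
Let $p:=\lceil4/\epsilon\rceil$, $\beta:=\sqrt{\log n/(4p^3r)}$ and $a_\epsilon:=1/(200p^{3/2})$. Then $e^\top Xe\le n\beta/100$ on $\K_r$. Let $\Xi=(\xi_{ik})\in\R^{n\times r}$ have independent standard Gaussian entries and rows $\xi_i$.

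\emph{Comparison.} Consider all $Z\in\R^{n\times r}$ with $X=(ZZ^\top)^{1/2}\in\K_r$. Every element of $\K_r$ arises in this way. The variance of $\<G,X-X'\>$ is $\frac2n\|X-X'\|_F^2$, which is at most $\frac4n\|Z-Z'\|_F^2$ by (P4). Also $Z=XO$ with $\|O\|\le1$, so $\<\Xi,Z\>=\<X^{1/2}\Xi,X^{1/2}O\>\le\<\Xi\Xi^\top,X\>^{1/2}$. By (P3),
\begin{equation}\label{SF}
\E\max_{X\in\K_r}\<-G,X\>\le\frac2{\sqrt n}\,\E\max_Z\<\Xi,Z\>\le\frac2{\sqrt n}\,\E\max_{X\in\K_r}\<\Xi\Xi^\top,X\>^{1/2}.
\end{equation}

\emph{The test matrix.} For $\mathcal S\subseteq[r]$, write $\xi_{i\mathcal S}:=\prod_{k\in\mathcal S}\xi_{ik}$. Define $R\in\S^n$, with zero diagonal, by
\[
\prod_{k=1}^r(1-\beta\xi_{ik}\xi_{lk})=1-\beta\<\xi_i,\xi_l\>+R_{il},\qquad R_{il}=\sum_{|\mathcal S|\ge2}(-\beta)^{|\mathcal S|}\xi_{i\mathcal S}\xi_{l\mathcal S}\qquad(i\ne l).
\]
W.h.p. $\beta\max_{i,k}\xi_{ik}^2\le1$, so these products are nonnegative, and $\max_i\|\xi_i\|^2\le2r$. Multiply by $X_{il}\ge0$ and sum over $i\ne l$. We obtain
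\begin{equation}\label{wishart}
\<\Xi\Xi^\top,X\>\le n/100+2r+\|R\|/\beta\qquad\forall X\in\K_r.
\end{equation}

\emph{The norm of $R$.} The monomials $\xi_{i\mathcal S}$ are orthonormal for each $i$. By (P6), $(\E R_{12}^{2p})^{1/p}\le(1+4p^2\beta^2)^r\le n^{1/p}$. Hence $\E\max_{i,l}R_{il}^2\le n^{3/p}$. Let $\Phi$ be the matrix with rows $\phi_l:=(\beta^{|\mathcal S|}\xi_{l\mathcal S})_{|\mathcal S|\ge2}$. These rows are independent, and their second moment matrix has norm $\beta^4$. Since $\|\phi_l\|^2=\E[R_{il}^2\mid\xi_l]$ for $i\ne l$, Jensen's inequality gives $\E\|\phi_l\|^{2p}\le\E R_{12}^{2p}$, and so $\E\max_l\|\phi_l\|^2\le n^{3/p}$. By (P5),
\[
\E\|\Phi\|^2\le2n\beta^4+Kn^{3/p}\log n.
\]
Fix $\mathcal I\subseteq[n]$ and condition on $(\xi_l)_{l\notin\mathcal I}$. The rows of the submatrix $R_{\mathcal I,\mathcal I^c}$ are then independent, and their second moment matrix is a principal submatrix of $\Phi\Phi^\top$. A second use of (P5) gives
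\[
\E\|R_{\mathcal I,\mathcal I^c}\|^2\le4n^2\beta^4+3Kn^{1+3/p}\log n=o(n^2\beta^2),
\]
because $\beta\to0$, $r\le n^{1-\epsilon}$ and $3/p<\epsilon$. As $R$ has zero diagonal, it equals four times the average over all $\mathcal I$ of these submatrices, padded with zeros. So $\E\|R\|=o(n\beta)$.

It follows that w.h.p. the right side of \eqref{wishart} is at most $n/64$. On the complementary event we use $\<\Xi\Xi^\top,X\>\le\|\Xi\|^2$ and $\E\|\Xi\|^2=O(n)$. So the right side of \eqref{SF} is at most $1/4+o(1)$. The maximum on the left of \eqref{SF} is a $1$-Lipschitz function of $G$, and (P1) completes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm-lower}
Fix $\epsilon\in(0,1/4)$, and let $\sigma=1$ and $c=0$. Each of the following holds w.h.p.
\begin{itemize}
\item[(i)] For $1\le\mu\le n^{1/2-\epsilon}$, there is a deterministic $Q_0$ with $\mu\le\kappa\le4\mu$ for which every optimal solution of the DNN relaxation of BIQ has rank $\Omega_\epsilon(\rho(\kappa))$. In fact the optimal value is negative, and every feasible point with a negative objective value has rank $\Omega_\epsilon(\rho(\kappa))$.
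\item[(ii)] For $Q=G$, every optimal solution of \eqref{NPCA} has rank $\Theta(n^{4/7}\log^{3/7}n)$.
\item[(iii)] For $Q=G$, $B=[n]$ and the single constraint $e^\top x=k$ with $n^{1/2+\epsilon}\le k\le n^{1-\epsilon}$, every optimal solution of \eqref{DNN} has rank $\Omega_\epsilon((n/k)^2\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $q:=\lceil\rho(\mu)\rceil$, $\eta:=\delta_q$ and $\omega:=\sqrt{\log n/q}$. For large $n$, we have
\[
q\le n^{1-\epsilon/2},\qquad n^{-2/7}\le\eta=o(1),\qquad\mu\omega\le\eta\le2\mu\omega.
\]
By (P1), $\|G\|\le2+\eta$ w.h.p. Following \cite{BKW}, let $Z:=P/q+K_0\omega J/n$, with $P$ as in (P7). Then w.h.p. $Z\in\S^n_+\cap\N^n$, $\Tr Z\ge1$, and
\begin{equation}\label{witness}
\Big\<2I+G+\frac\mu nJ,\ Z\Big\>\le K_0\eta+\frac{2\mu}n+K_0\omega(5+\mu)<K_1\eta,\qquad K_1:=7K_0+2.
\end{equation}
Let $K_2:=4(K_1+1)$ and $r:=\lfloor(a_{\epsilon/2}/K_2)^2q\rfloor$. By Lemma \ref{lem-low}, w.h.p. every DNN matrix $X$ of trace one satisfies
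\begin{equation}\label{criterion}
\<G,X\><-1\ \text{ and }\ e^\top Xe\le K_2n\omega\quad\Longrightarrow\quad\rank X>r.
\end{equation}

(i) Take $Q_0:=(2-K_1\eta)I+\frac\mu nJ$. By \eqref{witness}, $\<Q,Z\><0$. Adding a small multiple of $I$ to $Z$ gives a DNN matrix $Z'\succ0$ with $\<Q,Z'\><0$. For small $t>0$, the pair $X=tZ'$, $x=\diag(X)$ satisfies $X\succeq xx^\top$ and is therefore feasible. So the optimal value is negative.

Now take any feasible point with a negative value, and rescale its block $X$ to have trace one. Then $\<G,X\><-2+K_1\eta<-1$ and
\[
\frac\mu n\,e^\top Xe<K_1\eta-\<2I+G,X\>\le(K_1+1)\eta\le2(K_1+1)\mu\omega.
\]
By \eqref{criterion}, $\rank X>r$.

(ii) The upper bound is Theorem \ref{thm-rank} with $\kappa=1$. For the lower bound, take $\mu=1$. By \eqref{witness}, an optimal $X$ satisfies $\<2I+G,X\>\le K_1\eta$. Let $\xi$ be a standard Gaussian vector. Rotation invariance, (P3) and (P4) give
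\[
\E\lambda_n\Big(\frac J{2n}-G\Big)\le\E\max_{\|v\|=1}\Big\{\frac{2\xi^\top v}{\sqrt n}+\frac{v_1^2}2\Big\}\le\E\Big[\frac{2|\xi_1|}{\sqrt n}+2\max\Big\{1,\frac{\|\xi\|}{\sqrt n}\Big\}\Big]=2+O(n^{-1/2}),
\]
where we used $2\sqrt{1-v_1^2}\le2-v_1^2$. By (P1), w.h.p. $J/(2n)\preceq2I+G+\eta I$. Hence $e^\top Xe\le2(K_1+1)n\eta\le K_2n\omega$, and \eqref{criterion} applies.

(iii) We first find a feasible point of value less than $-k$ by correcting the diagonal of a spectral projector, as in \cite{MS}. Let $\Pi:=I-J/n$ and $q':=\lfloor n/100\rfloor$. Let $P'$ be $n/q'$ times the projector onto the $q'$ lowest eigenvectors of $G_{e^\perp}$, viewed as vectors in $\R^n$. By the semicircle law, w.h.p. $\<G,P'\>\le-1.8n$. The concentration argument of (P7), applied in $e^\perp$, shows that w.h.p. all entries of $P'-I$ are $O(\sqrt{\log n/n})$.

For diagonal $D$ we have $(\Pi D\Pi)_{ii}=(1-2/n)D_{ii}+\Tr D/n^2$. So there is a diagonal $D$ with entries $0.1+o(1)$ such that $V:=0.9P'+\Pi D\Pi$ has unit diagonal. Moreover $V\succeq0$, $Ve=0$, and the off-diagonal entries of $V$ are $O(\sqrt{\log n/n})=o(k/n)$. With $\theta=k/n$, the pair
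\[
x=\theta e,\qquad X=\theta^2J+\theta(1-\theta)V
\]
is therefore feasible. Since $\|G\|\le3$ and $\theta\to0$, its value is at most $(-1.62+0.3+o(1))k<-k$.

Every feasible point has $\Tr X=k$ and $e^\top Xe=k^2$. Apply Lemma \ref{lem-low} with $r=\lfloor a_\epsilon^2(n/k)^2\log n\rfloor$ to $X/k$. It shows that every feasible point of rank at most $r$ has value at least $-k$, and so is not optimal.
\end{proof}

\subsection{Comparison with reported ranks}

Table \ref{tab} compares $\rho(1)$ with the final ranks reported in \cite{HTT} for random BIQ instances. The ratio is nearly constant. This is only an illustration. Those costs are not Gaussian, we prove no lower bound for BIQ with $Q_0=0$, and the agreement may be a finite-size effect.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
$n$&1000&2500&5000&10000\\
\midrule
rank reported in \cite{HTT}&55&97&147&216\\
$n^{4/7}(\log n)^{3/7}$&119&211&325&500\\
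ratio&0.46&0.46&0.45&0.43\\
\bottomrule
\end{tabular}
\caption{Reported ranks for BIQ problems and the rate \eqref{rate}.}\label{tab}
\end{table}

In a quadratic assignment problem, a feasible vector has $k=\sqrt n$ ones. This is the density at which the bound of Theorem \ref{thm-lower}(iii) becomes nearly linear in $n$, which is consistent with the high ranks found in \cite{HTT} for that class.

\section{Conclusion}\label{sec-conc}

We have determined the worst-case smoothed rank of the DNN relaxation of BIQ. It has order $n^{4/7}\kappa^{6/7}\log^{3/7}n$ for $\kappa\le n^{1/2-\epsilon}$. The upper bound covers every ALM subproblem, and it extends to relaxations with well-conditioned linear equality constraints. It rests on the common sign of the multipliers and uses no count of active constraints.

Several questions remain open. Our theorems do not cover complementarity constraints $x_ix_l=0$, whose multipliers have no fixed sign. The dependence on $\theta$ in Theorem \ref{thm-eq} does not match Theorem \ref{thm-lower}(iii). Lemma \ref{lem-fixed} requires Gaussian noise. Finally, we show that the factorized subproblem with $\bar r$ columns has the same global minimum as the convex one, but we do not know whether it can have spurious local minimizers.

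\begin{thebibliography}{99}\small
\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis, and S.~Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.}, 19, 2017.
\bibitem{Alon} N.~Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81, 1981.
\bibitem{AM} T.~Aspelmeier and M.~A. Moore. Generalized Bose--Einstein phase transition in large-$m$ component spin glasses. \emph{Phys. Rev. Lett.}, 92, 2004.
\bibitem{BKW} A.~S. Bandeira, D.~Kunisky, and A.~S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.
\bibitem{Barvinok} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13, 1995.
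\bibitem{BN} A.~Bhardwaj and V.~Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.
\bibitem{BBJN} S.~Bhojanapalli, N.~Boumal, P.~Jain, and P.~Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In \emph{COLT}, 2018.
\bibitem{BCPT} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 405, 2005.
\bibitem{Bomze} I.~M. Bomze, J.~Cheng, P.~J.~C. Dickinson, and A.~Lisser. A fresh CP look at mixed-binary QPs: new formulations and relaxations. \emph{Math. Program.}, 166, 2017.
\bibitem{BG} G.~Bravo-Hermsdorff and L.~M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. arXiv:1902.09702.
\bibitem{Burer} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120, 2009.
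\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95, 2003.
\bibitem{Chen} X.~Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456.
\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. Elsevier, 2001.
\bibitem{EYY} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229, 2012.
\bibitem{EH} H.~Esfandiari and M.~Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.
\bibitem{HJL} C.~L. Hamilton-Jester and C.-K. Li. Extreme vectors of doubly nonnegative matrices. \emph{Rocky Mountain J. Math.}, 26, 1996.
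\bibitem{Hastings} M.~B. Hastings. Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry. \emph{J. Stat. Phys.}, 99, 2000.
\bibitem{HTT} D.~Hou, T.~Tang, and K.-C. Toh. A low-rank augmented Lagrangian method for doubly nonnegative relaxations of mixed-binary quadratic programs. arXiv:2502.13849.
\bibitem{HTT2} D.~Hou, T.~Tang, and K.-C. Toh. RiNNAL+: a Riemannian ALM solver for SDP-RLT relaxations of mixed-binary quadratic programs. arXiv:2507.13776.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Johansson} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.
\bibitem{LS} H.~Li and A.~Schild. Spectral subspace sparsification. arXiv:1810.03224.
\bibitem{MR} A.~Montanari and E.~Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. arXiv:1406.4775.
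\bibitem{MS} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. In \emph{STOC}, 2016.
\bibitem{Nguyen} H.~H. Nguyen. Random matrices: overcrowding estimates for the spectrum. arXiv:1709.06682.
\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23, 1998.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
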